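# On Quantile Randomized Kaczmarz with Scheduled Corruption: Almost Sure Convergence under a Rank Condition and a Doubly Exponential Worst-Case Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile randomized Kaczmarz (QRK) method converges in mean square, up to a horizon, under time-varying noise and corruption, provided a spectral inequality holds. We determine how much survives without that inequality, for matrices with unit rows and perturbations that are independent of the method's random draws. Suppose at most $\beta m$ of the $m$ equations are corrupted in each iteration. Without noise, QRK with quantile $q$ converges almost surely under all such corruptions if and only if $\beta<q\le 1-\beta$ and every $(q-\beta)m$ rows have full column rank. We then prove that this generality has an unavoidable price. Let $\sigma$ be the least singular value of those submatrices, and let $R=\beta m/\sigma^2$ be large. In the worst case, the error converges only in moments of order at most $R^{-\Theta(R)}$, and under bounded noise its median exceeds the usual horizon by a factor $\exp(R^{\Theta(R)})$. For very tall row-normalized Gaussian matrices with $n$ columns and $3q/4\le\beta<q<1-\beta$, these quantities are $e^{-\Theta(n)}$ and $\exp(e^{\Theta(n)})$, even when the corrupted positions are random.

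## 1. Introduction

Overdetermined linear systems in imaging, sensing and distributed computing are often solved one equation at a time. If the data are fetched again in each iteration, an equation may be correct on one reading and badly wrong on the next. The quantile randomized Kaczmarz (QRK) method [9] protects itself by using only equations with small residuals.

Coria, Haddock and Pacheco [5] showed that QRK tolerates such time-varying errors. Their theorem requires a spectral inequality, which confines the corrupted fraction to below one percent on Gaussian matrices. Their experiments suggest that much more is tolerated, and they ask whether a guarantee near 50% is possible for randomly placed corruptions.

We show that the answer depends on the mode of convergence. Almost sure convergence needs only a rank condition. Mean-square convergence can fail under that condition, as can every horizon bound that is less than doubly exponential.

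### 1.1. Problem set-up

Let $A\in\mathbb R^{m\times n}$ with $n\ge2$, and let $\mathbf b=A\mathbf x^*$. In iteration $k=0,1,\dots$ the method sees
$$\mathbf b^{(k)}=\mathbf b+\mathbf n^{(k)}+\mathbf c^{(k)}.$$
The noise satisfies $\|\mathbf n^{(k)}\|_\infty\le\nu$. The corruption has arbitrary size, and its support $C_k$ satisfies $|C_k|\le\beta m$.

A *schedule* is a sequence $(\mathbf n^{(k)},\mathbf c^{(k)})_{k\ge0}$ that is either fixed in advance or random and independent of the method's draws. It may depend on $A$, $\mathbf x^*$ and $\mathbf x^{(0)}$. A corruption that may also depend on the current iterate is called *adaptive*.

### 1.2. Organization

Section 1.3 reviews earlier work, and Sections 1.4 and 1.5 fix the notation and the algorithm. Section 1.6 states our results, which are proved in Section 2. Section 3 lists what remains open.

### 1.3. Related work

Strohmer and Vershynin [16] proved linear convergence of randomized Kaczmarz, and Needell [12] bounded its horizon under noise. QRK was introduced and analyzed on random matrices in [9]. Steinerberger [15] treated general matrices under a spectral inequality and asked whether corruption rates near 50% can be handled. Horizon bounds for static perturbations appear in [11, 2]. For time-varying perturbations, the bound of [5] has the form
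$$\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|^2\le(1-c)^k\|\mathbf x^{(0)}-\mathbf x^*\|^2+C\nu^2. \tag{1}$$

More recently, Battaglia et al. [1] studied a streaming model with fresh random rows. They reach about 7% corruption with adversarial values and about 32% with values independent of the rows. Shvaiko and Rebrova [14] reduce the horizon by averaging and re-querying, again under a spectral inequality. The lower bounds in [3, 4] concern quantiles computed from too small a subsample, whereas ours hold for the exact quantile.

These convergence results rest on a contraction in every step. Theorem 1.6(c) shows that no such argument can work under a rank condition alone. We instead count how many scales of the error a schedule can target. This resembles the classical argument that a non-adaptive relay along $N$ unreliable links needs order $N\log N$ transmissions; see [13] for that subject and [8] for a related mass-transport problem. We also use the Pythagorean identity of [12], a quantile bound as in [15], and the exponential drift method of Hajek [10].

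### 1.4. Notation and assumptions

We assume that $s=\beta m$ and $t=qm$ are positive integers. The rows of $A$ are $\mathbf a_i$, its largest singular value is $\sigma_{\max}$, and $A_S$ is its restriction to the rows in $S$. We write
$$\mathbf e_k=\mathbf x^{(k)}-\mathbf x^*,\qquad u_k=\|\mathbf e_k\|^2,\qquad \mathbf z^{(k)}=\mathbf n^{(k)}+\mathbf c^{(k)}.$$
The history before iteration $k$ is $\mathcal F_k$.

**Assumption 1.1.** Every row of $A$ has unit norm. This is assumed throughout.

**Assumption 1.2.** We have $\beta<q\le1-\beta$, and every $t-s$ rows of $A$ have rank $n$.

**Definition 1.3.** Let $\sigma=\min_{|S|=t-s}\sigma_{\min}(A_S)$, $\kappa=\sigma_{\max}/\sigma$ and $h=m-s-t+1$. With $D\in\{m,t\}$ as in Section 1.5, put
$$\gamma=\frac{\sigma^2}{D-s},\qquad R=\frac{s}{\sigma^2},\qquad K=1+\min\Big\{R,\frac{\kappa^6s}{h}\Big\}.$$

**Definition 1.4.** The *critical exponent* $\alpha^*$ is the supremum of those $\alpha>0$ for which $\mathbb E\|\mathbf e_k\|^\alpha\to0$ for every start and every noise-free schedule. The *median horizon* $H^*$ is the supremum of $\limsup_k\operatorname{median}\|\mathbf e_k\|$ over all starts and all schedules with $\nu\le1$.

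A bound of the form (1) gives $\alpha^*\ge2$ and $H^*\le\sqrt{2C}$. Without corruption, the usual horizon is $\nu/\sqrt\gamma$.

### 1.5. Quantile randomized Kaczmarz

The *admissible set* $B_k$ consists of the $t$ rows with the smallest residuals $|\langle\mathbf a_i,\mathbf x^{(k)}\rangle-b^{(k)}_i|$, with ties broken by index. Let $Q_k$ be the largest admissible residual.

We treat both implementations considered in [5]. The first draws a row uniformly from all $m$ rows and uses it only if it is admissible; here $D=m$. The second draws uniformly from $B_k$; here $D=t$. In either case, each admissible row is used with probability $1/D$. Using row $i$ gives
$$\mathbf e_{k+1}=\mathbf e_k-\big(\langle\mathbf a_i,\mathbf e_k\rangle-z_i^{(k)}\big)\mathbf a_i,\qquad u_{k+1}=u_k-\langle\mathbf a_i,\mathbf e_k\rangle^2+(z_i^{(k)})^2. \tag{2}$$
All our results hold for both implementations.

### 1.6. Main contributions

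Our first result removes the spectral inequality from (1), at the cost of replacing the second moment by a small one.

**Theorem 1.5.** *Suppose Assumption 1.2 holds. Let $0<\theta<1$, $0<\epsilon\le(1-\theta)/4$ and*
$$0<\alpha\le\tfrac1{32}\big(10^5K/\epsilon^4\big)^{-R/(1-\theta-3\epsilon)}.$$
*Then for every schedule, every start and every $k$,*
$$\mathbb E\|\mathbf e_k\|^\alpha\le3\big(e^{-\theta\gamma k}\|\mathbf e_0\|^2\big)^{\alpha/2}+e^{3/\epsilon}\big(\nu^2/\gamma\big)^{\alpha/2}.$$

By Markov's inequality, any such $\alpha$ satisfies
$$\alpha^*\ge\alpha,\qquad H^*\le\gamma^{-1/2}\exp\big((2+3/\epsilon)/\alpha\big). \tag{3}$$

**Corollary 1.5.1.**

(a) *Under Assumption 1.2, for every noise-free schedule and every start, almost surely $\limsup_k\|\mathbf e_k\|^{2/k}\le1-\gamma$.*

(b) *If Assumption 1.2 fails, there are a static corruption and a start for which QRK almost surely fails to converge to $\mathbf x^*$.*

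(c) *Under Assumption 1.2, as $R\to\infty$,*
$$\alpha^*\ge R^{-(1+o(1))R},\qquad H^*\le\gamma^{-1/2}\exp\big(R^{(1+o(1))R}\big).$$

**Remark.** For $D=t$, the rate in (a) is the Strohmer–Vershynin rate of the worst uncorrupted subsystem with $t-s$ rows. For $q=1-\beta$, Assumption 1.2 says that every $m-2s$ rows have rank $n$. No method can do with less, since otherwise two different solutions can produce the same data. For rows in general position, the condition is $s\le(m-n)/2$.

The bounds in (c) look extremely weak. Our main lower bound shows that they are correct, up to a factor of two in the top exponent.

**Theorem 1.6.** *For every large $N$ there is a matrix satisfying Assumption 1.2, with $n=2N$, $s=N$, $q=1-2\beta$ and $R=(1+o(1))N$, for which the following hold. The corrupted positions never change.*

(a) *There are a start and a noise-free schedule under which, with probability at least $0.9$, the error stays above an exponentially increasing sequence for $R^{(1/2-o(1))R}$ iterations. Throughout this time, the $s$ largest residuals all belong to uncorrupted rows.*

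(b) *We have*
$$\alpha^*\le R^{-(1/2-o(1))R},\qquad H^*\ge\gamma^{-1/2}\exp\big(R^{(1/2-o(1))R}\big).$$

(c) *There are a start and a noise-free adaptive corruption for which $\|\mathbf e_k\|\to\infty$ almost surely.*

A doubly exponential horizon also occurs on the matrices used in the experiments of [5].

**Theorem 1.7.** *Fix $q,\beta$ with $\frac34q\le\beta<q<1-\beta$. Let the rows of $A$ be independent and uniform on the unit sphere, and let $n\to\infty$ and $m/n\to\infty$. There are $c,C>0$, depending only on $q$ and $\beta$, such that with probability tending to one,*
$$e^{-Cn}\le\alpha^*\le e^{-cn},\qquad \exp(e^{cn})\le H^*\le\exp(e^{Cn}).$$
*The bounds $\alpha^*\le e^{-cn}$ and $H^*\ge\exp(e^{cn})$ are witnessed by schedules whose corruption is supported in a fresh, uniformly random set of $s$ rows in each iteration.*

**Remark.** This answers the question of [5] when the positions are random and the values are scheduled adversarially. Fix $3/7\le\beta<1/2$ and any $q\in(\beta,1-\beta)$. On these matrices, without noise, QRK always converges almost surely, yet its mean-square error can be unbounded.

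## 2. Theoretical Results

Sections 2.1 and 2.2 prove the upper bound, and Sections 2.3–2.5 prove the lower bounds. Section 2.6 proves the corollary. For the upper bound we condition on the schedule, so that it is deterministic.

### 2.1. One iteration of QRK

Put $\bar\gamma=\sigma^2/(t-s)$. Averaging over subsets of size $t-s$ gives
$$\|A_S\mathbf v\|^2\ge|S|\,\bar\gamma\,\|\mathbf v\|^2\quad\text{whenever }|S|\ge t-s. \tag{4}$$
Taking all rows and using $\|A\|_F^2=m$, we get $\gamma\le\bar\gamma\le1/n\le\sigma_{\max}^2/m$.

Fix $0<\epsilon\le1/4$ and define
$$\rho=1-(1-\epsilon)\gamma\ge\tfrac12,\qquad U=\min\Big\{25,\frac{225\,\kappa^4\sigma_{\max}^2}{\epsilon^2h}\Big\}.$$
Note that $UR\le225K/\epsilon^2$.

Given a level $\ell>0$ and a number $\lambda>0$, call $i\in C_k$ *small* if $(z_i^{(k)})^2\le\lambda\ell$, and *marked* if $\lambda\ell<(z_i^{(k)})^2\le U\ell$. These labels do not depend on the iterate. The next lemma says that only marked rows can do much harm at level $\ell$.

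**Lemma 2.1.** *Let $M$ be the set of marked rows, and let $\mathcal E$ be the event that iteration $k$ uses none of them. Then $\mathbb P(\mathcal E\mid\mathcal F_k)\ge\exp(-|M|/(D-s))$. If $\nu^2\le\gamma\ell$ and $u_k\le4\ell$, then $u_{k+1}\le25\ell$ and*
$$\mathbb E[u_{k+1}\mid\mathcal F_k,\mathcal E]\le\rho u_k+\nu^2+\frac1{D-s}\sum_{i\text{ small}}(z_i^{(k)})^2.$$

*Proof.* We drop the index $k$ and write $r_i=|\langle\mathbf a_i,\mathbf e\rangle|$ and $s'=|M\cap B|\le s$. The probability of $\mathcal E$ is $1-s'/D\ge\exp(-s'/(D-s'))$, which gives the first claim.

There are at least $m-s\ge t$ uncorrupted rows, so $Q\le\|\mathbf e\|+\nu\le3\sqrt\ell$. Hence $\|\mathbf e_{k+1}\|\le5\sqrt\ell$, and $|z_i|\le5\sqrt\ell$ for every $i\in B$.

Among any $m-s$ uncorrupted rows, $h$ have $r_i$ at least as large as the $t$-th smallest value. That value is therefore at most $\sigma_{\max}\|\mathbf e\|/\sqrt h$. Since $\gamma\le\sigma_{\max}^2/h$,
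$$Q\le\bar Q:=3\sigma_{\max}\sqrt{\ell/h}.$$
We also have $\bar\gamma u\le\bar Q^2$.

Call $i\in B\cap C$ *large* if $z_i^2>U\ell$. Such a row exists only if $U<25$. In that case $|z_i|>5\kappa^2\bar Q/\epsilon$, so $r_i\ge4\kappa^2\bar Q/\epsilon$. It follows that
$$z_i^2-r_i^2+\bar\gamma u\le2r_i\bar Q+2\bar Q^2\le\epsilon r_i^2/\kappa^2.$$
Over all large rows, these terms sum to at most $\epsilon\sigma^2u\le\epsilon(t-s')\bar\gamma u$.

The remaining rows of $B\setminus M$ are uncorrupted or small, and there are at least $t-s$ of them. Applying (4) to them gives
$$\sum_{i\in B\setminus M}(z_i^2-r_i^2)\le-(1-\epsilon)(t-s')\bar\gamma u+(t-s')\nu^2+\sum_{i\text{ small}}z_i^2.$$
Given $\mathcal E$, each row of $B\setminus M$ is used with probability $1/(D-s')$. The result follows from (2) and the inequalities $\frac{t-s}{D-s}\le\frac{t-s'}{D-s'}\le1$. ∎

### 2.2. Proof of Theorem 1.5

We set up a family of barriers that shrink at rate $\rho$. An error that decays too slowly must cross many of them. Each corrupted entry is marked for only a few barriers, so a typical barrier has a fixed chance of never being crossed.

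**Proposition 2.2.** *Let $2\epsilon\le\delta\le1$, $\Xi=10^5K/\epsilon^4$ and $\eta=\Xi^{-R/(\delta(1-\epsilon))}$. Fix $T\ge0$ and put $L=\max\{\rho^Tu_0,\,2\nu^2/\gamma\}$. For every integer $J\ge\max\{1,\delta\gamma T/4\}$,*
$$\mathbb P(u_T>Le^{4J})\le e^{-\eta J/8}.$$

*Proof.* If $L=0$, the iterate stays at $\mathbf x^*$. So assume $L>0$. For $0\le j<J$ and $0\le k\le T$, set
$$\ell_{k,j}=Le^{4j}\rho^{k-T},\qquad\lambda=\frac{\epsilon^2}{6R}.$$
Let $M_{k,j}$ and $P_{k,j}$ be the marked and small rows of iteration $k$ at level $\ell_{k,j}$. Define the deterministic quantities
$$\Lambda_j=\frac1{D-s}\sum_{k<T}|M_{k,j}|,\qquad I_j=\frac1{D-s}\sum_{k<T}\sum_{i\in P_{k,j}}\frac{(z_i^{(k)})^2}{\ell_{k+1,j}}.$$

*Counting.* There are at most $sT$ pairs $(k,i)$ with $k<T$ and $i\in C_k$, and
$$\frac{sT}{D-s}=R\gamma T\le\frac{4RJ}{\delta}.$$
Since $U/\lambda\le1350K/\epsilon^4$, each pair is marked for at most $1+\frac14\log^+(U/\lambda)\le\frac14\log\Xi$ values of $j$. Each pair contributes at most $\lambda/(\rho(1-e^{-4}))\le3\lambda$ to $(D-s)\sum_jI_j$. Therefore
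$$\sum_j\Lambda_j\le\frac{RJ}{\delta}\log\Xi,\qquad\sum_jI_j\le\epsilon J.$$
Call $j$ *good* if $I_j\le1$. At least $(1-\epsilon)J$ indices are good, so Jensen's inequality gives
$$\sum_{j\text{ good}}e^{-\Lambda_j}\ge\tfrac12\eta J. \tag{5}$$

*Crossing one barrier.* Let $\tau_j$ be the first $k\le T$ with $u_k>4\ell_{k,j}$, or $\infty$ if there is none. Put $\tau_{-1}=0$.

If $k_0=\tau_{j-1}\le T$, then $u_{k_0}\le\ell_{k_0,j}$. For $j=0$ this follows from the choice of $L$. For $j\ge1$, Lemma 2.1 gives
$$u_{k_0}\le25\ell_{k_0-1,j-1}\le50\ell_{k_0,j-1}\le\ell_{k_0,j}.$$
In particular, $\tau_j>k_0$.

Let $j$ be good, and condition on the history up to $k_0$. Let $\tilde{\mathbb P}$ be the law under which each iteration $k\in[k_0,T)$ is conditioned, in turn, not to use a row of $M_{k,j}$. By Lemma 2.1, the probability of every path is at least $e^{-\Lambda_j}$ times its $\tilde{\mathbb P}$-probability.

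Under $\tilde{\mathbb P}$, consider $Y_k=u_k/\ell_{k,j}$, stopped at $\tau_j$. It starts at a value of at most $1$. By Lemma 2.1, its total expected increase is at most
$$I_j+\sum_{k<T}\frac{\nu^2}{\ell_{k+1,j}}\le1+\frac{\nu^2}{L(1-\rho)}\le2.$$
Markov's inequality gives $\tilde{\mathbb P}(\tau_j\le T)\le3/4$. Hence, on $\{\tau_{j-1}\le T\}$,
$$\mathbb P(\tau_j\le T\mid\mathcal F_{\tau_{j-1}})\le1-\tfrac14e^{-\Lambda_j}.$$

Finally, $u_T>Le^{4J}$ implies $\tau_{J-1}\le T$. Multiply the last bound over the good $j$ and apply (5). ∎

*Proof of Theorem 1.5.* Take $\delta=1-\theta-2\epsilon$ and $p=\alpha/2$. Then $\delta\ge2\epsilon$ and $\delta(1-\epsilon)\ge1-\theta-3\epsilon$, so $p\le\eta/64$.

Put $y_0=\delta\gamma T+4$. For $y\ge y_0$, Proposition 2.2 with $J=\lfloor y/4\rfloor$ gives $\mathbb P(u_T>Le^y)\le e^{-2p(y-y_0)}$. Integrating this tail yields $\mathbb Eu_T^p\le2e^{py_0}L^p$. With $F=2\nu^2/\gamma$, we obtain
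$$\mathbb Eu_T^p\le e^{1-p(\theta+\epsilon)\gamma T}u_0^p+e^{1+p\gamma T}F^p.$$
This holds for every schedule and every start, so it can be applied to consecutive blocks of iterations.

Let $T_0=\lceil2/(p\epsilon\gamma)\rceil$. For $T=T_0$, the first coefficient is at most $e^{-1-p\theta\gamma T_0}$. For $T\le T_0$, the second is at most $e^{2+2/\epsilon}$. Splitting $k$ iterations into one short block followed by blocks of length $T_0$ gives
$$\mathbb Eu_k^p\le e^{1-p\theta\gamma k}u_0^p+\frac{e^{2+2/\epsilon}}{1-e^{-1}}F^p.$$
The theorem follows because $2^p/(1-e^{-1})\le e$ and $3+2/\epsilon\le3/\epsilon$. ∎

### 2.3. Lower bounds from a moving trap

Both lower bounds hold the iterate near a false solution and move that solution slowly outward. The next lemma converts such a construction into bounds on $\alpha^*$ and $H^*$.

**Lemma 2.3.** *Suppose Assumption 1.2 holds. Let $\Omega\subset\{\mathbf e:\|\mathbf e\|\ge1/2\}$ have an interior point $\mathbf y$, and let $\Gamma>1$ and $\pi>0$. Suppose a noise-free schedule of length $T$ satisfies, for every $\mathbf e_0\in\Omega$,*
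$$\mathbb P(\|\mathbf e_T\|\ge\Gamma/2)\ge0.9,\qquad\mathbb P(\mathbf e_T\in\Gamma\Omega)\ge\pi.$$
*Then $\alpha^*\le\log(1/\pi)/\log\Gamma$ and $H^*\ge\Gamma/(2\|\mathbf y\|)$.*

*Proof.* The recursion (2) is unchanged when the error and the schedule are multiplied by the same positive number. Run independent copies of the schedule, scaled by $1,\Gamma,\Gamma^2,\dots$. Then $\mathbb P(\mathbf e_{jT}\in\Gamma^j\Omega)\ge\pi^j$, so
$$\mathbb E\|\mathbf e_{jT}\|^\alpha\ge2^{-\alpha}(\pi\Gamma^\alpha)^j.$$
This is unbounded when $\alpha>\log(1/\pi)/\log\Gamma$.

For the horizon, alternate two phases. The first has no corruption and has noise $A\mathbf y/\|\mathbf y\|$, whose entries are at most $1$ in magnitude. The observed system is then consistent. By (4), $\mathbb E\|\mathbf e_k-\mathbf y/\|\mathbf y\|\|^2$ contracts by a factor $1-\sigma^2/D$ in each step.

The error at the start of the phase is deterministically bounded, because $\|\mathbf e_{k+1}\|\le2\|\mathbf e_k\|+1$. A sufficiently long first phase therefore ends in $\Omega/\|\mathbf y\|$ with probability at least $0.9$.

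The second phase runs the given schedule, scaled by $1/\|\mathbf y\|$. Every second phase ends with error at least $\Gamma/(2\|\mathbf y\|)$ with probability at least $0.81$. ∎

### 2.4. Proof of Theorem 1.6

*The matrix.* Write $\mathbb R^{2N}$ as a sum of $N$ planes, and let $(\xi_j,\zeta_j)$ be the component of the error in plane $j$. Put $\epsilon=1/\log N$, and define the acute angle $\phi$ by $N^2\tan^2\phi=1-2\epsilon$.

In each plane, place the following rows:

- one *target* row $(1,0)$;
- $N^3$ *vertical* rows $(0,1)$;
- $N^2$ *tilted* rows $(-\sin\phi,\cos\phi)$.

Add $2N$ *guard* rows equal to $N^{-1/2}(1,0,1,0,\dots,1,0)$. Take $s=N$ and $t=m-2N$. Only the target rows will be corrupted.

There are exactly $t-s=m-3N$ vertical and tilted rows. Testing them on a first coordinate vector gives $\sigma^2\le N^2\sin^2\phi<1$.

Conversely, any $t-s$ rows contain at least $N^3-3N$ vertical rows and $N^2-3N$ tilted rows in each plane. The least eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace. Hence
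$$\sigma^2\ge\frac{(N^3-3N)(N^2-3N)}{N^3+N^2-6N}\sin^2\phi=1-o(1).$$
Thus Assumption 1.2 holds, $R=(1+o(1))N$, and $D$ and $1/\gamma$ are of order $N^4$.

*The dynamics.* Consider the cone in which $\xi_j>0$ and $0\le\zeta_j\le\xi_j\tan\phi$ for all $j$. In this cone:

- A vertical step leaves $\xi_j$ unchanged.
- A tilted step multiplies $\xi_j$ by a factor in $[\cos^2\phi,1]$.
- A target step replaces $\xi_j$ by the corruption value.

All three steps preserve the cone, provided the corruption value is at least $\xi_j$. The vertical and tilted residuals in plane $j$ are at most $\xi_j\tan\phi$. The guard residual is $G=N^{-1/2}\sum_j\xi_j$.

*Parts (a) and (b).* Give every target row the corruption $y_k=e^{\epsilon k/D}$. Let $\Omega$ be the part of the cone where $1/2\le\xi_j\le1$ for all $j$, and start in $\Omega$.

Let $\tau$ be the first $k$ with $G<2y_k$. Up to time $\tau$, the error lies in the cone and $\xi_j\le y_k$. Indeed, under these conditions every non-guard residual is less than $y_k$. So for $k<\tau$, the admissible rows are exactly the non-guard rows.

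For $S\subset\{1,\dots,N\}$, let $Z_S(k)=\prod_{j\in S}(y_k/\xi_j)$. On $\{\tau>k\}$, the rules above and the identity $N^2\tan^2\phi-1=-2\epsilon$ give
$$\mathbb E[Z_S(k+1)\mid\mathcal F_k]\le e^{\epsilon|S|/D}\Big[\Big(1-\frac{2\epsilon|S|}{D}\Big)Z_S(k)+\frac1D\sum_{j\in S}Z_{S\setminus\{j\}}(k)\Big].$$
Since $Z_S(0)\le2^{|S|}$ and $e^x(1-x)\le1$, induction on $k$ shows that
$$\mathbb E[Z_S(k);\,\tau\ge k]\le\epsilon^{-|S|}\quad\text{for all }S\text{ and }k.$$

On $\{\tau=k\}$, the arithmetic mean of the ratios $\xi_j/y_k$ is below $2/\sqrt N$. So is their geometric mean, and hence $Z_{\{1,\dots,N\}}(k)>(\sqrt N/2)^N$. By Markov's inequality,
$$\mathbb P(\tau=k)\le p_N:=\big(2\log N/\sqrt N\big)^N.$$
We have $\tau\ge1$ for large $N$. With
$$T=\lfloor1/(10p_N)\rfloor=R^{(1/2-o(1))R},$$
it follows that $\mathbb P(\tau>T)\ge0.9$. For $k<\tau$ we have $\|\mathbf e_k\|\ge G\ge2y_k$, and the guards have the largest residuals. This proves (a).

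Now put $\Gamma=y_T=\exp(R^{(1/2-o(1))R})$, and suppose $\tau>T-N$. With probability $D^{-N}$, the last $N$ steps use the target rows of planes $1,\dots,N$ in order. These rows remain admissible, because $G$ does not decrease and $2y_{T-N}>y_T$. Afterwards $\mathbf e_T\in\Gamma\Omega$.

Lemma 2.3 therefore applies with $\pi=0.9D^{-N}$ and $\|\mathbf y\|\le2\sqrt N$. Both $\log(1/\pi)$ and $1/\gamma$ are polynomially bounded in $N$, so (b) follows.

*Part (c).* Start in the cone and write $\Sigma=\sum_j\xi_j$. Give the target row of plane $j$ the adaptive corruption $\xi_j+\Sigma/(2\sqrt N)$. The guards then always have the largest residuals.

A target step multiplies $1/\Sigma$ by $1-1/(1+2\sqrt N)$. A tilted step in plane $j$ multiplies it by at most $1+(\xi_j/\Sigma)\tan^2\phi$. For large $N$, therefore,
$$\mathbb E\Big[\frac1{\Sigma_{k+1}}\Bigm|\mathcal F_k\Big]\le\frac1{\Sigma_k}\Big(1-\frac{N}{D(1+2\sqrt N)}+\frac1D\Big)\le\frac{1-1/D}{\Sigma_k}.$$
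Hence $\sum_k1/\Sigma_k<\infty$ almost surely, and the error tends to infinity. ∎

### 2.5. Proof of Theorem 1.7

In this section, constants depend only on $q$ and $\beta$. Let $\mathbf g_i=\sqrt n\,\mathbf a_i$, and fix a unit vector $\mathbf v$. For a standard normal variable $Z$, write
$$\Phi(x)=\mathbb P(|Z|\le x),\qquad\Psi(x)=\mathbb E[Z^2;\,|Z|\le x].$$

Call a set $C$ of $s$ rows *$\delta$-typical* if the following holds for both $C$ and its complement. For every intersection of two half-spaces, the fraction of the $\mathbf g_i$ that lie in it is within $\delta$ of its standard Gaussian measure.

For fixed $\delta>0$, the following hold with probability tending to one:

- **(G1)** $\frac1m\sum_i\exp|\langle\mathbf g_i,\mathbf v\rangle|\le4$.
- **(G2)** $\sigma_{\max}^2\le4m/n$.
- **(G3)** Given $A$, a uniformly random set of $s$ rows is $\delta$-typical with probability at least $1-e^{-n}$.

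Property (G1) follows from Chebyshev's inequality and the bound $\mathbb Ee^{x\langle\mathbf g_i,\mathbf v\rangle}\le e^{x^2/2}$. Property (G2) follows from [17, Theorem 5.39], which gives $\sqrt n\,\sigma_{\max}\le\sqrt m+O(\sqrt n)$ with probability tending to one.

For (G3), we use the Vapnik–Chervonenkis inequality [6, Theorem 12.5]. With $N$ independent samples, a uniform deviation above $x$ has probability at most $8\mathcal S_Ne^{-Nx^2/32}$, where $\mathcal S_N$ is the shatter coefficient. Here $N\ge\beta m$ and $\mathcal S_N\le(eN/(n+1))^{2n+2}=e^{o(N)}$. Two-dimensional marginals of $\mathbf g_i$ converge to the Gaussian law in total variation [7]. So a fixed set is atypical with probability at most $e^{-2n}$, and Markov's inequality gives (G3).

*Bounds from Theorem 1.5.* Choose constants $x,\delta>0$ with $\Phi(x)+\delta\le(q-\beta)/2$. If a $\delta$-typical set exists, then for each unit vector $\mathbf w$, at most $(t-s)/2$ rows satisfy $|\langle\mathbf g_i,\mathbf w\rangle|\le x$. Hence $\sigma^2\ge x^2(t-s)/(2n)$.

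Together with (G2), this gives $R=O(n)$, $K=O(1)$ and $1/\gamma=O(n)$. Now (3), with $\theta=1/2$ and $\epsilon=1/8$, gives $\alpha^*\ge e^{-Cn}$ and $H^*\le\exp(e^{Cn})$.

*The trap.* Define $\omega>0$ and $r>0$ by
$$(1-\beta)\Phi(\omega)=q-\beta\Phi(2),\qquad\frac{2r}{1-r}=\omega.$$
We use the values $\Phi(2)>0.954$, $\Phi(1)>0.68$, $\Phi(0.4)>0.31$ and $\Psi(2)>0.738$. Our hypotheses give $q<4/7$ and $\Phi(\omega)\le1-\frac34\Phi(2)<0.29$. Thus $\omega<0.4$ and $r<1/6$.

Suppose the error is $\mathbf f$, and the corruption is $c_i=\langle\mathbf a_i,\mathbf v\rangle$ for $i\in C$. Put $V=\|\mathbf f-\mathbf v\|^2$. Using row $i$ changes $nV$ by
$$X_i=\begin{cases}-\langle\mathbf g_i,\mathbf f-\mathbf v\rangle^2,&i\in C,\\[2pt]2\langle\mathbf g_i,\mathbf f\rangle\langle\mathbf g_i,\mathbf v\rangle-\langle\mathbf g_i,\mathbf f\rangle^2,&i\notin C.\end{cases}$$

**Lemma 2.4.** *There is a constant $0<\delta\le r^2$ such that the following hold whenever (G1) holds and $C$ is $\delta$-typical.*

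(i) *If $V\le1$, then $|X_i|\le4+4|\langle\mathbf g_i,\mathbf v\rangle|$ for every admissible row $i$.*

(ii) *If $|V-r^2|\le\delta$, then $\frac1m\sum_{i\in B}X_i\le-\delta$.*

*Proof.* For (i), both $\mathbf f$ and $\mathbf f-\mathbf v$ have norm at most $2$. So at least a fraction $\Phi(1)-\delta>q$ of the residuals are at most $2/\sqrt n$. Hence $\sqrt nQ\le2$, which gives the bound.

Suppose (ii) fails along a sequence with $\delta\to0$. Pass to a subsequence on which $\|\mathbf f\|\to w\ge1-r$. By typicality, the empirical law of $\langle\mathbf g_i,\mathbf f-\mathbf v\rangle$ on $C$ converges to $\mathcal N(0,r^2)$. Off $C$, the joint empirical law of $(\langle\mathbf g_i,\mathbf f\rangle,\langle\mathbf g_i,\mathbf v\rangle)$ converges to a centered Gaussian law. Its variances are $w^2$ and $1$, and its covariance is $(w^2+1-r^2)/2$.

It follows that $\sqrt nQ\to\chi$, where
$$\beta\Phi(\chi/r)+(1-\beta)\Phi(\chi/w)=q.$$
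Part (i) and (G1) give uniform integrability. Conditioning the second Gaussian coordinate on the first, we find
$$\frac1m\sum_{i\in B}X_i\to\Delta:=-\beta r^2\Psi(\chi/r)+(1-\beta)(1-r^2)\Psi(\chi/w).$$

Since $2r/w\le\omega$, the equation for $\chi$ forces $\chi\ge2r$, and then $\chi/w\le\omega$. The density of $|Z|$ is decreasing, so $\Psi(\omega)\le\omega^2\Phi(\omega)/3$. Also $(1-r^2)\omega^2=4r^2(1+\omega)$. Therefore
$$\frac{\Delta}{\beta r^2}\le-\Psi(2)+\frac43(1+\omega)\Big(\frac q\beta-\Phi(2)\Big)\le-0.738+\frac43(1.4)(0.38)<0.$$
The failure of (ii) requires $\Delta\ge0$, which is a contradiction. ∎

Fix this $\delta$, and put $\mu=\delta/4$ and $y_k=e^{\mu k/n}$. In iteration $k$, draw a uniformly random set of $s$ rows, and set $c_i^{(k)}=y_k\langle\mathbf a_i,\mathbf v\rangle$ on that set. We condition on the first $T$ sets and suppose that all of them are typical. By (G3), this excludes probability at most $Te^{-n}$.

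Let $\Omega$ be the closed ball of radius $r$ about $\mathbf v$, and start in $\Omega$. Define
$$V_k=\|\mathbf e_k/y_k-\mathbf v\|^2,\qquad\tau=\min\{k:V_k>r^2+\delta\}.$$
By convexity, $\|e^{-\mu/n}\mathbf f-\mathbf v\|^2\le\|\mathbf f-\mathbf v\|^2+\mu/n$ for every $\mathbf f$. Hence $nV_{k+1}\le nV_k+X+\mu$, where $X$ is the $X_i$ of the row used, or $0$ if no row is used.

Before time $\tau$, Lemma 2.4(i) and (G1) give $\mathbb E[(1+X^2)e^{|X|/8}\mid\mathcal F_k]\le C_1$. Put
$$\lambda=\min\{1/8,\ \delta/(2C_1)\},\qquad W_k=\exp\big(\lambda n(V_k-r^2)\big).$$

If $|V_k-r^2|\le\delta$, then Lemma 2.4(ii) and the inequality $e^x\le1+x+x^2e^{|x|}$ give $\mathbb E[e^{\lambda X}\mid\mathcal F_k]\le e^{-\lambda\delta/2}$. If $V_k<r^2-\delta$, then $W_k\le e^{-\lambda\delta n}$. In both cases,
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le e^{-\lambda\delta/4}W_k+C_2e^{-\lambda\delta n}.$$
Since $W_0\le1$, it follows that
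$$\mathbb E[W_k;\,\tau\ge k]\le e^{-\lambda\delta k/4}+C_3e^{-\lambda\delta n}.$$
On $\{\tau=k\}$ we have $W_k>e^{\lambda\delta n}$. So $\mathbb P(\tau=k)\le2e^{-\lambda\delta n}$ for large $n$.

Take $T=\lceil e^{\lambda\delta n/2}\rceil$. Removing the conditioning, we obtain
$$\mathbb P(V_T>r^2)\le Te^{-n}+2Te^{-\lambda\delta n}+e^{-\lambda\delta T/4}+C_3e^{-\lambda\delta n}\to0,$$
uniformly over starts in $\Omega$. Lemma 2.3 now applies with $\Gamma=e^{\mu T/n}$, $\pi=0.9$ and $\mathbf y=\mathbf v$. It gives $\alpha^*\le e^{-cn}$ and $H^*\ge\exp(e^{cn})$. ∎

### 2.6. Proof of Corollary 1.5.1

(a) Apply Proposition 2.2 with $\nu=0$, $\delta=2\epsilon$ and $J=\lceil\delta\gamma T/4\rceil$. The resulting probabilities are summable in $T$. By the Borel–Cantelli lemma, $\limsup_Tu_T^{1/T}\le\rho e^{2\epsilon\gamma}$ almost surely. Now let $\epsilon\to0$ along a sequence.

(b) Suppose first that $t\le s$, or that some $t-s$ rows have rank less than $n$. Then some $\mathbf v\ne0$ is orthogonal to $\max\{t-s,0\}$ rows. Set $c_i=\langle\mathbf a_i,\mathbf v\rangle$ on $\min\{s,t\}$ further rows. At $\mathbf x^*+\mathbf v$, at least $t$ residuals vanish, so QRK never leaves this point.

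Suppose instead that $s+t>m$. Set $c_i=1$ on $s$ rows. Every admissible set contains one of these rows, so almost surely they are used infinitely often. By (2), $u_{k+1}\ge1$ after each such step.

(c) Apply (3) with $\theta=\epsilon=1/\log R$, and use $K\le1+R$. ∎

## 3. Conclusion

For noise-free scheduled corruption, a rank condition is necessary and sufficient for almost sure convergence of QRK. Under that condition alone, a bound like (1) survives only in moments of very small order, and the worst-case median horizon is doubly exponential. For adaptive corruption, even almost sure convergence can fail.

Two gaps remain. As $R\to\infty$, the worst case of $\log\log(\sqrt\gamma\,H^*)$ lies between $(\frac12-o(1))R\log R$ and $(1+o(1))R\log R$, and we have not identified the constant. Our Gaussian lower bound requires $\beta\ge3q/4$ and carefully coordinated corruption values. It says nothing about smaller corruption rates or about independently sampled values.
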